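# A normalized subgradient method for convex multiobjective optimization in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract** The multiobjective subgradient method of Da Cruz Neto, Da Silva, Ferreira and Lopes is known to converge when a single point dominates all its iterates. We remove this hypothesis in the plane, for fixed positive weights, unit subgradients and vanishing nonsummable stepsizes. For any number of convex functions of two variables with bounded level sets, differentiable or not, every cluster point is Pareto optimal. If the functions are also $C^2$ with positive definite Hessians, the whole sequence converges. Optimality of the cluster points can fail for two convex functions of three variables, and for three essentially quasiconvex functions of two variables.

**Keywords** Pareto optimality · Multiobjective optimization · Subgradient method · Bendixson criterion · Directional equilibrium

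## 1 Introduction

The objectives of a multiobjective problem are often measured in unrelated units. A simple way to treat them on an equal footing is to take a unit subgradient of each and to move against a fixed average of these vectors. The resulting direction need not decrease every objective, and in general it does not come from any scalar function.

This iteration is an instance of the subgradient method of Da Cruz Neto, Da Silva, Ferreira and Lopes [9]. Their convergence theorem covers essentially quasiconvex Lipschitz objectives in any dimension, but it assumes that every sequence of inefficient points is dominated by one point [9, Assumption 4.1]. This already fails for the distances to two distinct points. A different vector subgradient method is studied in [1]. We ask what the simple averaged iteration does when the objectives really conflict.

The same iteration appears in social choice as normalized gradient addition [4, 11], and its rest points are called directional equilibria [7]. Garg et al. [10] prove convergence of randomized versions for special families built from norms or separable functions. They record convergence of normalized gradient addition as open outside special cases.

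We show that, for convex objectives, the answer is decided by the dimension. In the plane, every cluster point of a bounded sequence of iterates is an equilibrium, hence Pareto optimal (Theorem 4.7). No smoothness or strict convexity is needed, and the subgradients may be chosen arbitrarily. The result extends to the Euclidean randomized, projected method of [10] with finitely many convex objectives. In every higher dimension the conclusion is false, for every number $m\ge2$ of objectives and all positive weights (Theorem 5.1).

The proof starts from the classical fact that the divergence of a field of unit normals is the mean curvature of the level sets. Thus the method contracts area. For smooth planar fields, area contraction excludes cycles by Bendixson's criterion, and Benaïm and Hirsch [2] used it to show that small-step schemes accumulate only at equilibria. Our field, however, may be discontinuous on a dense set and may have many nonisolated equilibria. Discontinuous planar fields can violate the Poincaré–Bendixson theorem [6], and the Bendixson–Dulac theorem of [8] concerns limit cycles of piecewise smooth systems. Our main task is to prove a Bendixson theorem with only the regularity that convexity provides.

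Section 2 introduces the field and its basic properties, and Sect. 3 states the algorithm. Section 4 contains the convergence analysis. Section 5 shows that the hypotheses cannot be dropped.

## 2 Basic assumptions and properties

We write $B(x,r)$ for the open Euclidean ball, $N_C(x)$ for the normal cone of a convex set $C$, and $t^\pm=\max\{\pm t,0\}$. Given $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$, consider the problem
$$\min_{x\in\mathbb R^n}F(x).\tag{2.1}$$
A point $x$ is *Pareto optimal* if no $y$ satisfies $F(y)\le F(x)$ componentwise and $F(y)\neq F(x)$. The set of these points is $S^*$. Except in Example 2, we assume the following.

**Assumption 2.1** *Each $f_i$ is convex. The weights $\lambda_1,\dots,\lambda_m$ are positive and sum to one.*

Let $C_i$ be the possibly empty set of minimizers of $f_i$.

**Definition 2.2** Put
$$D_i(x)=\begin{cases}\operatorname{conv}\{g/\|g\|:g\in\partial f_i(x)\},&x\notin C_i,\\ \{u\in N_{C_i}(x):\|u\|\le1\},&x\in C_i,\end{cases}$$
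$$G(x)=-\sum_i\lambda_iD_i(x),\qquad G^\varepsilon(x)=-\sum_i\lambda_i\operatorname{conv}D_i(B(x,\varepsilon))+B(0,\varepsilon).$$
The set of *equilibria* is $Z=\{x:0\in G(x)\}$.

The set $G^\varepsilon(x)$ is convex, lies in $B(0,1+\varepsilon)$, and is contained in $G^{\varepsilon+\|x-y\|}(y)$. By the subgradient inequality,
$$u\in D_i(x),\ \ f_i(y)\le f_i(x)\quad\Longrightarrow\quad\langle u,y-x\rangle\le0,\tag{2.2}$$
with strict inequality if $f_i(y)<f_i(x)$.

**Proposition 2.3** *Each $D_i$ has closed graph. For all $z$ and $\theta>0$ there is $r>0$ such that*
$$G^\varepsilon(x)\subset G(z)+B(0,\theta)\quad\text{whenever }\varepsilon\le r,\ \|x-z\|\le r.\tag{2.3}$$
*The set $Z$ is closed and contained in $S^*$.*

*Proof* Outside $C_i$, closedness of the graph follows from upper semicontinuity of $\partial f_i$. At a point of $C_i$, pass to the limit in (2.2) with $y\in C_i$. Since the values are convex and uniformly bounded, (2.3) follows, and $Z$ is closed. If $\sum\lambda_iu_i=0$ with $u_i\in D_i(x)$ and $y$ dominated $x$, summing (2.2) would give $0<0$. □

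Let $u_i(x)=g/\|g\|$, where $g$ is the subgradient of least norm at $x\notin C_i$, and let $u_i=0$ on $C_i$. Define $v=-\sum\lambda_iu_i$. Then $v(x)\in G(x)$ and $\|v(x)\|\le1$ for every $x$.

**Proposition 2.4** *The distribution $\mu_i=\operatorname{div}u_i$ is a nonnegative Radon measure. If $\mu_i(U)=0$ for a connected open set $U$, then $u_i$ is almost everywhere constant on $U$.*

*Proof* Drop the index. Let $f_\varepsilon$ be a standard mollification of $f$, and set
$$q_\varepsilon=(\varepsilon^2+\|\nabla f_\varepsilon\|^2)^{1/2},\qquad u_\varepsilon=\nabla f_\varepsilon/q_\varepsilon.$$
Since $\partial C$ is null, $u_\varepsilon\to u$ almost everywhere. The Jacobian is $Du_\varepsilon=PH$, where $P=(I-u_\varepsilon u_\varepsilon^T)/q_\varepsilon$ and $H=\nabla^2f_\varepsilon$ are positive semidefinite. Hence, in the Frobenius norm,
$$\operatorname{div}u_\varepsilon=\|P^{1/2}H^{1/2}\|^2\ge0,\qquad\|Du_\varepsilon\|^2\le q_\varepsilon^{-1}(\operatorname{div}u_\varepsilon)\,\Delta f_\varepsilon.\tag{2.4}$$
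This proves the first statement.

Suppose that $\mu(U)=0$. If $z\in U\cap C$, testing with $(r-\|x-z\|)^+$ for small $r$ gives
$$\int_{B(z,r)}\Big\langle u(x),\frac{x-z}{\|x-z\|}\Big\rangle dx=0.$$
The integrand vanishes on $C$ and is positive outside $C$, so $B(z,r)\subset C$. By connectedness, either $U\subset C$, in which case $u=0$ on $U$, or $U\cap C=\emptyset$.

In the second case take $0\le\psi\in C_c^\infty(U)$. For small $\varepsilon$ we have $q_\varepsilon\ge c>0$ on its support. By (2.4) and the Cauchy–Schwarz inequality,
$$\Big(\int\psi\|Du_\varepsilon\|\Big)^2\le\frac1c\int\psi\operatorname{div}u_\varepsilon\int f_\varepsilon\Delta\psi\longrightarrow0.$$
Thus $Du=0$ in $U$. □

From now on $\mu=\sum\lambda_i\mu_i$. By mollification, every compactly supported Lipschitz function $\psi$ satisfies
$$\int\psi\,d\mu=\int\langle v,\nabla\psi\rangle\,dx.\tag{2.5}$$

**Definition 2.5** An *arc* is a Lipschitz map $\gamma:[0,\ell]\to\mathbb R^2$ with $\|\gamma'\|=1$ almost everywhere. It is *tangent at $s$* if $\gamma'(s)$ exists and $G(\gamma(s))$ meets the line $\mathbb R\gamma'(s)$. A *tangent arc* is one that is tangent at almost every $s$.

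**Theorem 2.6** *The set where a convex function $\mathbb R^2\to\mathbb R$ is not differentiable is covered by countably many arcs.*

*Proof* See [13]. □

## 3 The algorithm

**Algorithm**

1. **Initialization.** Choose $x^0\in\mathbb R^n$ and stepsizes with
$$\alpha_k>0,\qquad\alpha_k\to0,\qquad\sum_k\alpha_k=\infty.\tag{3.1}$$
2. **Iterative step.** If $x^k\in C_i$, put $u_i^k=0$. Otherwise choose any $g_i^k\in\partial f_i(x^k)$ and put $u_i^k=g_i^k/\|g_i^k\|$. Set
$$x^{k+1}=x^k-\alpha_k\sum_{i=1}^m\lambda_iu_i^k.\tag{3.2}$$

*Remark 3.1* If the objectives are $L$-Lipschitz, then $Lu_i^k$ is a Gutiérrez subgradient of $f_i$ at $x^k$. For square-summable steps, (3.2) is therefore the algorithm of [9] with constant weights and without the stopping test. The normalization is the one suggested by [9, Corollary 2.22].

**Proposition 3.2** *If each $f_i$ has bounded level sets, then $\{x^k\}$ is bounded.*

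*Proof* Choose $R$ such that $f_i(x)>f_i(y)$ for all $i$ whenever $\|x\|\ge R$ and $\|y\|\le1$. If $\|x^k\|\ge R$, then (2.2) with $y=u_i^k$ gives $\langle u_i^k,x^k\rangle\ge1$. Hence $\|x^{k+1}\|^2\le\|x^k\|^2-2\alpha_k+\alpha_k^2$. As the steps have length at most $\alpha_k\to0$, the claim follows. □

## 4 Convergence analysis

In this section $n=2$. We will show that a cluster point outside $Z$ produces a bounded region enclosed by equilibria and tangent arcs. We will also show that no flux of $v$ can enter such a region, and that this contradicts Proposition 2.4. The boundary of the region may have infinite length, so we measure flux by a capacity.

**Definition 4.1** A *cutoff* is a compactly supported Lipschitz function $\varphi:\mathbb R^2\to[0,1]$. Its *outflow* is
$$\Phi(\varphi)=\int\langle v,\nabla\varphi\rangle^-dx.$$
Fix a compact set $E$. For an open set $O$, put
$$\operatorname{cap}_E(O)=\sup_{K\subset O\text{ compact}}\ \inf\{\Phi(\varphi):\varphi\text{ a cutoff},\ \varphi=1\text{ on }K,\ \varphi=0\text{ on }E\}.$$
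For an arbitrary set, take the infimum over its open supersets.

We have $\Phi(\max\{\varphi_1,\varphi_2\})\le\Phi(\varphi_1)+\Phi(\varphi_2)$. Moreover, a compact subset of a union of open sets is a finite union of compact subsets of these sets. Hence $\operatorname{cap}_E$ is monotone and countably subadditive.

Let $\chi(t)=\min\{1,(2-|t|)^+\}$. The cutoff $\chi(\|x-z\|/r)$ shows that $\operatorname{cap}_E(B(z,r))\le3\pi r$ when $B(z,2r)$ misses $E$. Consequently, subsets of $\mathbb R^2\setminus E$ of zero length have zero capacity.

**Lemma 4.2** *If an arc $\gamma$ is tangent at almost every point of a set $S\subset[0,\ell]$, then $\operatorname{cap}_E(\gamma(S)\setminus E)=0$.*

*Proof* We may assume that $\gamma(S)$ misses $E$. After discarding a null set, we may also assume that each $s\in S$ lies in $(0,\ell)$ and has the following properties:

- $\gamma$ is tangent at $s$, and $\tau=\gamma'(s)$ is a unit vector;
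- every $f_i\circ\gamma$ is differentiable at $s$;
- if $\gamma(s)\in C_i$, then $\gamma^{-1}(C_i)$ accumulates at $s$ from both sides.

Fix such an $s$. Put $z=\gamma(s)$, and let $\nu$ be either unit normal to $\tau$. Suppose that $x_j\to z$, that $(x_j-z)/\|x_j-z\|\to e$ with $\langle e,\nu\rangle>0$, and that $u_i(x_j)\to\bar u$. We claim that
$$\langle\bar u,\nu\rangle\ge\langle u,\nu\rangle\quad\text{for all }u\in D_i(z).\tag{4.1}$$

First let $z\notin C_i$. The subgradient inequality along $\gamma$ shows that every $g\in\partial f_i(z)$ has the same tangential component $\langle g,\tau\rangle=(f_i\circ\gamma)'(s)=:a_0$. Along a subsequence, the subgradients defining $u_i(x_j)$ converge to some $\bar g\in\partial f_i(z)$, and $\bar u=\bar g/\|\bar g\|$. Monotonicity of $\partial f_i$ gives $\langle\bar g-g,e\rangle\ge0$. Since $\bar g-g$ is parallel to $\nu$, we get $\langle\bar g,\nu\rangle\ge\langle g,\nu\rangle$. Now (4.1) follows because $b\mapsto b/\sqrt{a_0^2+b^2}$ is nondecreasing on its domain.

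Next let $z\in C_i$. Two-sided accumulation gives $D_i(z)\subset\mathbb R\nu$. We have $\bar u\in D_i(z)$, and $\langle\bar u,e\rangle\ge0$ by (2.2), so $\langle\bar u,\nu\rangle\ge0$. This proves (4.1) unless $\nu\in N_{C_i}(z)$. In that case $x_j\notin C_i$ for large $j$. Then $\|\bar u\|=1$, so $\bar u=\nu$, and (4.1) holds again.

Since $G(z)$ contains a vector orthogonal to $\nu$, summing (4.1) gives, for each $c>0$,
$$\limsup\,\langle v(x),\nu\rangle\le0\quad\text{as }x\to z,\ x\ne z,\ \langle x-z,\nu\rangle\ge c\|x-z\|.\tag{4.2}$$
This holds for both choices of $\nu$.

Fix $\theta\in(0,1)$, write $x=z+a\tau+b\nu$, and set $\varphi(x)=\chi(a/r)\chi(b/(\theta r))$. Then
$$\int|\partial_a\varphi|=6\theta r,\qquad\int|\partial_b\varphi|=6r.$$
Where $\partial_b\varphi\neq0$, its sign is opposite to that of $b$, and $|b|\ge\theta|a|/2$. By (4.2), $\langle v,\nu\rangle\,\partial_b\varphi\ge-\theta|\partial_b\varphi|$ when $r$ is small. Hence $\Phi(\varphi)\le12\theta r$.

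Choose such an $r=r(s)$, so small that $\varphi$ vanishes on $E$, that $[s-r/2,s+r/2]\subset[0,\ell]$, and that $\gamma$ maps this interval into the rectangle $\{|a|<r,\ |b|<\theta r\}$. This rectangle has capacity at most $12\theta r$. By the Vitali covering lemma, countably many of these intervals cover $S$ while the concentric intervals of one fifth the length are disjoint. Their parameters satisfy $\sum r_j\le5\ell$. Thus $\operatorname{cap}_E(\gamma(S))\le60\theta\ell$, and $\theta$ is arbitrary. □

The next lemma plays the role of Sard's theorem. For divergence-free fields, compare the Morse–Sard theorem of Bourgain, Korobkov and Kristensen [5].

**Lemma 4.3** *We have $\operatorname{cap}_E(Z\setminus E)=0$.*

*Proof* Let $\Sigma$ be the union of the boundaries $\partial C_i$ and of the sets where some $f_i$ is not differentiable. By Theorem 2.6 and convexity of the $C_i$, countably many arcs cover $\Sigma$. An arc is tangent at almost every parameter that it maps into $Z$. Hence Lemma 4.2 gives $\operatorname{cap}_E((Z\cap\Sigma)\setminus E)=0$.

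On $Z\setminus\Sigma$ we have $G=\{0\}$. By subadditivity, it suffices to treat $(Z\setminus\Sigma)\cap B(z,r)$, where $B(z,4r)$ misses $E$ and all the $\partial C_i$. Put $B'=B(z,2r)$ and $\omega_\eta(x)=\operatorname{diam}v(B(x,\eta))$. We first show that
$$\int_{B'}\omega_\eta=O(\eta)\quad\text{as }\eta\to0.\tag{4.3}$$

On $B(z,3r)$, either $u_i=0$ or the subgradients of $f_i$ are bounded away from zero. So $\omega_\eta(x)\le c\sum_i\operatorname{diam}\partial f_i(B(x,\eta))$ for $x\in B'$ and $\eta<r$. For a function $f$, let
$$\delta_\eta f(x)=\sum_{j=1}^2\big[f(x+4\eta e_j)+f(x-4\eta e_j)-2f(x)\big].$$
If $f$ is convex, subtract from it an affine minorant that is exact at $x$. The difference lies between $0$ and $\delta_\eta f(x)$ on the square with vertices $x\pm4\eta e_j$, which contains $B(x,2\eta)$. Therefore
$$\operatorname{diam}\partial f(B(x,\eta))\le2\delta_\eta f(x)/\eta.$$
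For a smooth compactly supported $\psi\ge1_{B'}$, we have $\int\psi\,\delta_\eta f=\int f\,\delta_\eta\psi=O(\eta^2)$. This proves (4.3).

Let $w_\eta$ be the convolution of $x\mapsto\sup_{B(x,\eta)}\|v\|$ with a standard mollifier supported in $B(0,\eta)$. The values averaged in $w_\eta(x)$ lie between $\|v(x)\|$ and $\sup_{B(x,2\eta)}\|v\|$. Hence
$$\|v(x)\|\le w_\eta(x)\le\sup_{B(x,2\eta)}\|v\|,\qquad\|\nabla w_\eta(x)\|\le c\,\omega_{2\eta}(x)/\eta.$$
By (4.3), $\int_{B'}\|\nabla w_\eta\|\le c_1$ for all small $\eta$.

Given $\varepsilon>0$, put $\beta(t)=\min\{1,\varepsilon(\log(\varepsilon/t))^+\}$ and $\beta(0)=1$. Then $t\beta(t)\le\varepsilon$ and $t|\beta'(t)|\le\varepsilon$, and $\beta=1$ on $[0,t_0]$, where $t_0=\varepsilon e^{-1/\varepsilon}$. The cutoff $\varphi_\eta(x)=\chi(\|x-z\|/r)\,\beta(w_\eta(x))$ vanishes on $E$ and satisfies
$$\Phi(\varphi_\eta)\le\int w_\eta\|\nabla\varphi_\eta\|\le(c_1+3\pi r)\,\varepsilon.$$
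The set $O=\{x\in B(z,r):G(x)\subset B(0,t_0)\}$ is open and contains $(Z\setminus\Sigma)\cap B(z,r)$. On any compact subset of $O$, we have $\varphi_\eta=1$ for small $\eta$. Thus $\operatorname{cap}_E(O)\le(c_1+3\pi r)\varepsilon$, and $\varepsilon$ is arbitrary. □

We can now prove the Bendixson criterion that we need.

**Proposition 4.4** *There is no nonempty, bounded, connected open set $U\subset\mathbb R^2\setminus Z$ such that $\partial U\setminus Z$ is covered by countably many tangent arcs.*

*Proof* Suppose that $U$ is such a set, and let $E\subset U$ be compact. The two lemmas give $\operatorname{cap}_E(\partial U)=0$. For each $\varepsilon>0$ there is therefore a cutoff $\varphi$ that equals $1$ near $\partial U$, vanishes on $E$, and has $\Phi(\varphi)\le\varepsilon$.

Let $\psi$ be affine and nonnegative on $\overline U$. Applying (2.5) to $\psi(1-\varphi)1_U$, we get
$$\int_E\psi\,d\mu\le\int_U(1-\varphi)\langle v,\nabla\psi\rangle\,dx+\varepsilon\max_{\overline U}\psi.$$
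Letting $\varepsilon\to0$ and letting $E$ exhaust $U$ gives
$$\int_U\psi\,d\mu\le\int_U\langle v,\nabla\psi\rangle\,dx.$$
Taking $\psi=1$ yields $\mu(U)=0$. By Proposition 2.4, $v$ equals a constant $v_0$ almost everywhere on $U$, and $v_0\ne0$ because $U$ misses $Z$. Taking $\psi=c-\langle v_0,x\rangle$ with $c$ large now yields $0\le-\|v_0\|^2\operatorname{area}(U)$, a contradiction. □

An *$\varepsilon$-cycle at $p$* is a sequence $p=y_0,\dots,y_N=p$, with $N\ge1$, such that
$$y_{l+1}-y_l\in t_l\,G^\varepsilon(y_l)\quad\text{for some }t_l\in(0,\varepsilon).$$
This is a polygonal form of chain recurrence. Its connection with small-step schemes, used in Proposition 4.6, is a standard idea; see [3].

**Proposition 4.5** *If a fixed bounded set contains $\varepsilon$-cycles at $p$ for all $\varepsilon>0$, then $p\in Z$.*

*Proof* Suppose that $p\notin Z$. Call an oriented polygon *$\varepsilon$-admissible* if, at each point $x$ of each edge, the edge vector is a positive multiple of an element of $G^\varepsilon(x)$.

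*Step 1: simple polygons.* For $\varepsilon<1$, the edges of an $\varepsilon$-cycle are shorter than $2\varepsilon$. By (2.3), one linear function is positive on $G^\varepsilon(x)$ for all small $\varepsilon$ and all $x$ near $p$. Hence $N\ge3$ for small $\varepsilon$.

Perturb $y_1,\dots,y_{N-1}$ slightly, so that the vertices are distinct and no three are collinear. The resulting closed polygon is $4\varepsilon$-admissible, and no two of its edges overlap. Subdividing at the crossings gives a finite directed plane graph. A shortest directed cycle through $p$ in this graph is a simple closed polygon.

We thus obtain uniformly bounded, simple closed, $\varepsilon_j$-admissible polygons $P_j$ through $p$, with $\varepsilon_j\to0$. After passing to a subsequence, they converge in the Hausdorff metric to a compact set $K$.

*Step 2: near each $z\in K\setminus Z$, the set $K$ is a single tangent arc.* Separate $G(z)$ from $0$ and apply (2.3). We obtain orthonormal coordinates $(s,t)$ centered at $z$, and numbers $a,M>0$, with the following property. For large $j$ and
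$$x\in Q'=[-a,a]\times[-5Ma,5Ma],$$
all vectors in $G^{\varepsilon_j}(x)$ have positive first coordinate and slope in $[-M,M]$. In particular, $Q'$ misses $Z$.

Let $Q=(-a,a)\times(-2Ma,2Ma)$. Following $P_j$ forward and backward from any point of $P_j\cap Q$ gives the graph of an $M$-Lipschitz function on $[-a,a]$, with values in $[-4Ma,4Ma]$.

Every intersection of $P_j$ with the segment $\{0\}\times(-5Ma,5Ma)$ is a crossing from left to right. As one moves up the segment, the winding number of $P_j$ therefore changes by the same unit at each crossing. The winding number of a simple closed curve takes only two values, so there is at most one crossing.

Hence $P_j\cap Q$ lies in the graph of a single function $h_j$, and $h_j(0)\to0$ because $z\in K$. A subsequence of $\{h_j\}$ converges uniformly to an $M$-Lipschitz function $h$, and $K\cap Q$ is its graph over $(-a,a)$.

Suppose that $h'(s)$ exists, and let $I$ be the compact interval of slopes of the vectors in $G(s,h(s))$. Given $\theta>0$, (2.3) shows that, on a fixed neighborhood of $s$, the slopes of $h_j$ lie within $\theta$ of $I$ for large $j$. The same then holds for the difference quotients of $h$. Thus $h'(s)\in I$, and the graph, parametrized by length, is a tangent arc.

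*Step 3: an enclosed region.* By Step 2, countably many tangent arcs cover $K\setminus Z$. Apply Step 2 at $z=p$. For large $j$, the points $(0,\pm3Ma/2)$ lie on opposite sides of $P_j$, and neither belongs to $K\cup Z$. One of them, say $q$, lies inside infinitely many $P_j$.

Let $U$ be the component of $\mathbb R^2\setminus(K\cup Z)$ containing $q$. If $U$ were unbounded, a path in $U$ would join $q$ to the exterior of a disc containing all the $P_j$. This path would miss $P_j$ for large $j$, which is impossible. So $U$ is bounded and $\partial U\subset K\cup Z$, contradicting Proposition 4.4. □

**Proposition 4.6** *Assume (3.1), and let $\{x^k\}\subset\mathbb R^2$ be a bounded sequence with*
$$x^{k+1}=x^k+\alpha_k(w^k+\xi^k),\qquad w^k\in G^{\varepsilon_k}(x^k),$$
*where $\varepsilon_k\to0$ and $\sum\alpha_k\xi^k$ converges. Then all its cluster points lie in $Z$.*

*Proof* Let $p$ be a cluster point, $\varepsilon\in(0,1)$ and $t=\varepsilon/20$. Beyond some index, $\alpha_k\le t$, $\varepsilon_k\le t$, and all sums of consecutive terms $\alpha_k\xi^k$ have norm at most $t^2$. Choose $k<k'$ beyond this index with $x^k,x^{k'}\in B(p,t^2)$ and $\sum_{k\le j<k'}\alpha_j\ge t$.

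Divide these steps into consecutive blocks whose stepsizes have sums $t_l\in[t,3t]$. Let $y_0,\dots,y_N$ be the iterates at the ends of the blocks, with the first and the last replaced by $p$. The iterates of block $l$ are within $6t+2t^2\le8t$ of $y_l$. Hence their vectors $w^j$ lie in the convex set $G^{9t}(y_l)$. The quotient $(y_{l+1}-y_l)/t_l$ is within $3t$ of this set, so it lies in $G^\varepsilon(y_l)$. Thus we have an $\varepsilon$-cycle at $p$, and Proposition 4.5 applies. □

Our main result follows.

**Theorem 4.7** *Let $f_1,\dots,f_m:\mathbb R^2\to\mathbb R$ be convex. Every cluster point of a bounded sequence generated by the algorithm belongs to $Z$ and is Pareto optimal. If the $f_i$ have bounded level sets, then every generated sequence is bounded and $\operatorname{dist}(x^k,S^*)\to0$.*

*Proof* Apply Proposition 4.6 with $\xi^k=0$, together with Propositions 2.3 and 3.2. □

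**Corollary 4.8** *Let $\Omega\subset\mathbb R^2$ be compact and convex, with projection $P_\Omega$, and let $x^0\in\Omega$. Assume (3.1) and $\sum\alpha_k^2<\infty$. After choosing the $u_i^k$ measurably, draw an index $i_k$ with law $(\lambda_i)$, independently of the past, and set*
$$x^{k+1}=P_\Omega(x^k-\alpha_ku_{i_k}^k).$$
*Then, almost surely, every cluster point is Pareto optimal for $F$ on $\Omega$.*

*Proof* Add the objective $f_0=\operatorname{dist}(\cdot,\Omega)$. Then $x^{k+1}=x^k-\alpha_k(u_{i_k}^k+u_0^k)$ for some $u_0^k\in D_0(x^{k+1})$. The martingale $\sum_k\alpha_k(u_{i_k}^k-\sum_{i\ge1}\lambda_iu_i^k)$ is bounded in $L^2$, so it converges almost surely. Apply Proposition 4.6 with weights $1/2,\lambda_1/2,\dots,\lambda_m/2$ and stepsizes $2\alpha_k$. The cluster points lie in $\Omega$ and are Pareto optimal for $(f_0,F)$, hence for $F$ on $\Omega$. □

**Theorem 4.9** *If the $f_i:\mathbb R^2\to\mathbb R$ are $C^2$, with positive definite Hessians and bounded level sets, then every sequence generated by the algorithm converges to a Pareto optimal point.*

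*Proof* The cluster set $\Lambda\subset Z$ is compact, and it is connected because the steps tend to zero. Away from the finitely many minimizers, $v$ is $C^1$, $G=\{v\}$, and
$$\operatorname{tr}Dv=-\sum_i\lambda_i\frac{\operatorname{tr}\big((I-u_iu_i^T)\nabla^2f_i\big)}{\|\nabla f_i\|}<0.$$
So there $Z$ is locally contained in a $C^1$ curve.

Suppose that $\Lambda$ is not a point. It then contains nontrivial compact connected subsets arbitrarily near each of its points, and hence a piece of such a curve. Let $z$ be an interior point of this piece. The eigenvalues of $Dv(z)$ are $0$ and some $-\kappa<0$.

Choose $e\ne0$ with $Dv(z)^Te=-\kappa e$, and put $h=\langle e,v\rangle$. Then $\nabla h(z)=-\kappa e$. Near $z$, the regular curve $\{h=0\}$ coincides with $Z$, so $\|v\|\le c|h|$. By the mean value theorem, if $k$ is large and $x^k$ lies in a small fixed disc about $z$, then $|h(x^{k+1})|\le(1-\kappa\alpha_k/2)|h(x^k)|$. Consequently,
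$$\|x^{k+1}-x^k\|\le\frac{2c}{\kappa}\big(|h(x^k)|-|h(x^{k+1})|\big).$$
Starting from a late iterate close enough to $z$, the sequence stays in the disc and has finite length. It therefore converges, a contradiction. □

## 5 Counterexamples

Without smoothness, the iterates may keep moving inside the Pareto set.

*Example 1* In coordinates $(s,t)$, take equal weights and
$$f_1=|s+1|+2|t|,\qquad f_2=|s-1|+2|t|,\qquad f_3=\max\{|s|,|t+3|\}.$$
On $(-1,1)\times\{0\}$, the vectors $(4,-3)/5$, $(-\sqrt{21},-2)/5$ and $(0,1)$ are admissible choices of $u_1^k,u_2^k,u_3^k$. Their sum is horizontal and nonzero. By symmetry, the opposite sum is also available. With small steps satisfying (3.1), the iterates can therefore cross $[-1/2,1/2]\times\{0\}$ back and forth forever.

Theorem 4.7 does not extend to the class used in [9], namely the *essentially quasiconvex* functions (quasiconvex functions whose local minimizers are global).

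*Example 2* Let $a_1,a_2,a_3$ be the vertices of an equilateral triangle inscribed in the unit circle, and let $H(x)=\sum\|x-a_i\|$. Then $H(0)=3$ and $H(a_i)=2\sqrt3>3.46$. At the midpoints of the sides, $H=\sqrt3+3/2<3.24$.

The compact convex sets $W=\{H\le3.4\}$ and $W'=\{H\le3.45\}$ contain no vertex. Let $\theta_i$ be a smooth branch on $W'$ of the polar angle of $x-a_i$. On each segment in $W'$ it is constant or strictly monotone. Let $d_i=\min_W\theta_i+M\operatorname{dist}(\cdot,W)$, with $M$ so large that $d_i>\max_{W'}\theta_i$ outside the interior of $W'$. Define $f_i=\max\{\theta_i,d_i\}$ on $W'$ and $f_i=d_i$ elsewhere.

The function $f_i$ is Lipschitz, has bounded convex level sets, and equals $\theta_i$ on $W$. Moving from a nonminimizer toward a minimizer lowers its value, so it is essentially quasiconvex.

Let $J$ be the rotation by $\pi/2$. In the interior of $W$, the iteration with normalized gradients and equal weights is
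$$x^{k+1}=x^k-\tfrac13\alpha_kJ\nabla H(x^k).$$
Thus $0\le H(x^{k+1})-H(x^k)\le c\alpha_k^2$ for small steps. If $3.25<H(x^0)<3.3$ and $\sum\alpha_k^2$ is small, then $H(x^k)$ increases to a limit $H^*<3.4$.

Since $\langle\nabla H(x^k),x^k\rangle\ge H(x^k)-3>1/4$, each step turns about the origin in the same sense, by an angle comparable to $\alpha_k$. So the cluster set is the whole curve $\{H=H^*\}$. This curve encloses the midpoints of the sides, and hence has points outside the triangle. At such a point the three vectors $x-a_i$ lie in an open half-plane, and so do the three gradients. The point is therefore not Pareto optimal.

Finally, the restriction to the plane is necessary. The idea is that a kink in one extra variable makes fixed weights act as weights that depend on the position.

**Theorem 5.1** *Let $n\ge3$, $m\ge2$, and let positive weights be given. There are convex Lipschitz functions $f_1,\dots,f_m$ on $\mathbb R^n$ with bounded level sets, a nonempty open set of initial points, and $\bar\alpha>0$ with the following property. Suppose that the stepsizes satisfy (3.1) and $\alpha_k\le\bar\alpha$, and that the chosen subgradients are limits of gradients. Then the cluster set of $\{x^k\}$ is a simple closed curve. It contains at most two Pareto optimal points if $n=3$, and none if $n\ge4$.*

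*Proof* We take $f_2=\dots=f_m$ and merge their weights. The estimates below hold for each copy separately, so we may assume that $m=2$. Let $d=2$ if $n=3$, and $d=3$ otherwise.

*Step 1: a cycle with variable weights.* Let $A$ be the positive definite $d\times d$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. Consider the field
$$X(x)=-Ax+\sigma(x)e_d.$$
In the linear coordinates $y_j=\langle e_1,(-A)^{j-1}x\rangle$, the equation $\dot x=X(x)$ reads $\dot y_j=y_{j+1}$ for $j<d$, while $\dot y_d$ is $\sigma$ plus a linear function. This is the usual controllable canonical form. By the choice of $\sigma$, we can make $y=y_1$ obey any polynomial equation of order $d$ solved for its highest derivative.

Put $R=\ddot y+y-\dot y(1-y^2-\dot y^2)$. Impose $R=0$ if $d=2$, and $\dot R=-R$ if $d=3$. In both cases $y=\cos t$ gives a periodic orbit $\Gamma$. Its multiplier within $\{R=0\}$ is $\exp\int_0^{2\pi}(-2\sin^2t)\,dt=e^{-2\pi}$. For $d=3$, the transverse multiplier is also $e^{-2\pi}$. So $\Gamma$ is asymptotically stable.

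Let $W$ be a closed ball with $\Gamma$ in its interior, and take $M>\max_W(|\sigma|+\|Ax\|)$. Put
$$g_{1,2}(x)=\tfrac12\langle Ax,x\rangle\mp Mx_d,\qquad c_{1,2}=\tfrac12(1\pm\sigma/M).$$
On $W$ we have $c_i>0$ and $X=-c_1\nabla g_1-c_2\nabla g_2$. The two gradients are linearly independent unless $Ax\in\mathbb Re_d$, which forces $y_2=\dots=y_d=0$. The last condition holds at two points of $\Gamma$ if $d=2$, and at none if $d=3$.

*Step 2: the objectives.* For small $\kappa>0$, the functions
$$h_i=\Big(\frac{\lambda_i^2}{\kappa^2c_i^2}-\|\nabla g_i\|^2\Big)^{1/2}$$
are smooth and positive near $W$. Choose $C$ large and then $\eta>0$ small, so that $g_i(x)\pm h_i(x)z+Cz^2$ have positive definite Hessians on $Q=W\times[-\eta,\eta]$. Their maximum,
$$f_i(x,z)=g_i(x)+h_i(x)|z|+Cz^2,$$
is convex on $Q$. If $n>d+1$, multiply $Q$ by a ball in the remaining variables. These do not enter $f_i$ and stay constant during the iteration, so we suppress them.

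For large $L$, the formula $\inf_{q\in Q}\{f_i(q)+L\|\cdot-q\|\}$ extends $f_i$ to a convex Lipschitz function with bounded level sets. If $x\in\Gamma$ and $\nabla g_1(x),\nabla g_2(x)$ are independent, both objectives can be decreased within $\{z=0\}$. Hence $(x,0)$ is not Pareto optimal.

*Step 3: the iterates.* In the interior of $Q$, the limits of gradients of $f_i$ are
$$\big(\nabla g_i+|z|\nabla h_i,\ \pm(h_i+2C|z|)\big),$$
where the sign is that of $z$ if $z\neq0$. Their norm is $\lambda_i/(\kappa c_i)+O(|z|)$. Write the iterates as $(x^k,z^k)$. For some $c>0$, we obtain
$$x^{k+1}=x^k+\alpha_k\big(\kappa X(x^k)+O(|z^k|)\big),\qquad|z^{k+1}|\le\max\{|z^k|-c\alpha_k,\alpha_k\}.\tag{5.1}$$

By the converse Lyapunov theorem [12], there is a smooth $V\ge0$ near $\Gamma$ that vanishes exactly on $\Gamma$ and satisfies $\langle\nabla V,X\rangle<0$ elsewhere. Choose $b>0$ such that $\{V\le2b\}$ is a compact subset of the interior of $W$. On this set, (5.1) gives
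$$V(x^{k+1})=V(x^k)+\alpha_k\big(\kappa\langle\nabla V,X\rangle(x^k)+O(|z^k|+\alpha_k)\big).$$

Let $V(x^0)<b$ and $|z^0|<\bar\alpha$, with $\bar\alpha$ small. By induction, $|z^k|\le\bar\alpha$ and $V(x^k)<b$ for all $k$. Indeed, $V$ decreases by at least a constant times $\alpha_k$ on $\{b/2\le V\le b\}$, and it cannot jump from below $b/2$ to $b$.

Now (5.1) and (3.1) give $z^k\to0$. Repeating the argument at arbitrarily small levels gives $V(x^k)\to0$. The polar angle of $(y_1,y_2)$ then changes by $-(\kappa+o(1))\alpha_k$ at step $k$. Hence the cluster set is exactly $\Gamma\times\{0\}$. □

*Remark 5.2* In [9] the weights may vary with $k$. By Proposition 4.6, Theorem 4.7 remains true if they converge to positive limits. It fails if they are merely bounded below. To see this, use the planar functions $g_1,g_2$ above, with weights proportional to $c_i(x^k)\|\nabla g_i(x^k)\|$. The direction is then a positive multiple of $X$, and with small steps the iterates that start near $\Gamma$ accumulate on all of $\Gamma$.

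## 6 Final remarks

For convex objectives of two variables with bounded level sets, averaging unit subgradients with fixed weights leads to the Pareto set without any domination hypothesis. Contraction of area takes the place of the quasi-Fejér argument of [9]. Section 5 shows that the conclusion can fail if one allows a third variable, quasiconvex objectives or freely varying weights.

Our proof is by compactness and gives no rate of convergence. We also do not know whether Theorem 4.7 holds for nonsmooth quasiconvex functions whose level curves contain no segments. That condition excludes Example 2, but the estimate (4.3) relies on convexity and would need a substitute.
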